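# Nearly Optimal Robust Graph Embedding in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the inner-product model of graph embedding can be learned in polynomial time from a sparse graph with adversarially corrupted link weights. The feature vectors need not be bounded, separated or randomly placed, and only two moments of the weights are used. Let the dimension be fixed, the average degree be $\bar d$, and an $\varepsilon$ fraction of the total weight be corrupted. For Bernoulli or Poisson weights with means at most one, we recover the expected weights with relative $\ell_1$ error $\delta\,\mathrm{polylog}(1/\delta)$, where $\delta=\varepsilon+\bar d^{-1/2}$. This bound does not depend on the number of nodes and is optimal up to the logarithmic factor. In unrestricted dimension we attain the minimax Hellinger rate. The main tool is a convex form of the empirical moment $\beta$-score.

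## 1 INTRODUCTION

Graph embedding (GE) assigns a feature vector to each node of a graph so that similarities between the vectors explain the link weights. In a standard generative model, the logarithm of an expected weight is an inner product of two feature vectors plus bias terms. This model and its logistic variant underlie latent space models (Hoff et al., 2002), LINE (Tang et al., 2015), and GE with neural networks (Okuno et al., 2018, 2019).

Observed weights are often unreliable. Okuno and Shimodaira (2019) therefore sought a GE that is at once robust, free of distributional assumptions, and computationally tractable. Their $\beta$-GE applies the density power score of Basu et al. (1998) to the expected weights. They proved that noise shifts this score by nearly a constant on a parameter set defined through the unknown noise. They also proved that stochastic gradient descent converges where the score is strongly convex. These results do not bound the error of an efficiently computable estimator, so they leave open whether the three requirements can be met together.

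Even without corruption, the guarantees known to us restrict the feature vectors. The analyses of likelihood methods by Ma et al. (2020) and Tian et al. (2026) depend on a bound on their norms. Bounded vectors keep the expected weights within a constant factor of a rank-one matrix, which excludes graphs with local links or many small communities. Huang et al. (2018) and Jain and Orlitsky (2020) learn a matrix of bounded rank from linearly many links, but in GE only the entrywise logarithm has low rank. Geometric reconstruction methods assume a regular distribution of latent points (e.g., Huang et al., 2026). Adversarial robustness at constant degree is well developed for block models (Makarychev et al., 2016; Ding et al., 2021; Hopkins et al., 2026).

We meet the three requirements without these restrictions. The starting point is that the $\beta$-score depends on the data only through a linear function of the $\beta$-th power of the model. After the nodes are rescaled, this power is a correlation matrix, however large the feature vectors are. The score is convex in that matrix, and noise perturbs it uniformly little. The correct rescaling is unknown, but we show that the score itself can be used to find it.

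We obtain four results, in which $\delta$ denotes the noise level.

1. We introduce *calibrated $\beta$-GE*. It runs in polynomial time and has squared Hellinger error $O((\kappa+\log(1/\delta))\delta)$, where $\kappa$ is the intrinsic dimension of the feature vectors (Theorem 3.1).
2. In fixed dimension $K$, a polynomial-time refinement has $\ell_1$ error $\delta\,\mathrm{polylog}(1/\delta)$ (Theorem 3.2). To our knowledge, this is the first efficient algorithm that learns the model from linearly many links without restricting the vectors, even for clean data.
3. For fixed $K$ and $\delta$, feature vectors in $\mathbb R^K$ with the same accuracy can be computed in polynomial time (Theorem 3.3).
4. Lower bounds match the second result up to the logarithmic factor. For clean data in unrestricted dimension, they match the first up to a constant (Theorem 4.1).

## 2 INNER-PRODUCT GRAPH EMBEDDING

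There are $n\ge3$ nodes, with feature vectors $y_i\in\mathbb R^K$ and biases $u_i\in\mathbb R$. We may assume $K\le n$. The correct expected weights are

$$
\mu_{ij}=\exp(\langle y_i,y_j\rangle+u_i+u_j)=a_ia_jk_{ij},\qquad k_{ij}:=e^{-\|y_i-y_j\|^2/2},\tag{1}
$$

for $1\le i,j\le n$, where $a_i:=\exp(u_i+\|y_i\|^2/2)$. Let $\mathcal M_K$ be the set of these matrices.

This is the shifted inner product model of Okuno et al. (2019). Taking $y_i=f(x_i)$ and $u_i=-\gamma/2$ gives the model of Okuno and Shimodaira (2019), for any map $f$ and conditionally on the data vectors $x_i$. The class contains Gaussian geometric graphs of every bandwidth on every point set. With $K=n$, it contains the exponential of every conditionally positive definite similarity.

We call $\kappa\ge1$ an *intrinsic dimension* if the following holds for all $0<s\le t$: any set of feature vectors that lie in a ball of radius $t$ and are pairwise at least $s$ apart has at most $(3t/s)^\kappa$ elements. Both $\kappa=K$ and $\kappa=\log n$ are always valid.

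Write $\|A\|_1:=\sum_{i,j}|A_{ij}|$, $M:=\|\mu\|_1$ and $\bar d:=M/n$. The clean weights form a symmetric non-negative matrix $W^\circ$ with zero diagonal and independent entries above it. We assume only that

$$
\sum_{i\ne j}|E w^\circ_{ij}-\mu_{ij}|\le\varepsilon M,\qquad \sum_{i<j}\mathrm{Var}(w^\circ_{ij})\le\sigma^2M .
$$

An adversary who knows $\mu$ and $W^\circ$ then chooses the observed matrix $W=(w_{ij})$. It may be any symmetric non-negative matrix with $\|W-W^\circ\|_1\le\varepsilon M$. The *noise level* is

$$
\delta_*:=\varepsilon+\sigma\bar d^{-1/2}+\mathrm{tr}(\mu)/M.\tag{2}
$$

The last term accounts for the unobserved diagonal. It is always at least $1/n$, and it is at most $1/\bar d$ when all $\mu_{ii}\le1$. Some such term is needed, because every positive symmetric matrix agrees off the diagonal with a member of $\mathcal M_n$. For Bernoulli or Poisson weights with all $\mu_{ij}\le1$ and $\bar d\ge1$, we have $\delta_*=O(\varepsilon+\bar d^{-1/2})$.

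The vectors themselves cannot be estimated in this generality, since distant groups can be moved with almost no effect on $\mu$. We measure the error of an estimate $\nu$ by $\|\nu-\mu\|_1$ and by

$$
H^2(\nu,\mu):=\sum_{i,j}\bigl(\sqrt{\nu_{ij}}-\sqrt{\mu_{ij}}\bigr)^2 .
$$

The existing $\beta$-GE minimizes the empirical moment $\beta$-score (EMBS)

$$
\sum_{i<j}\Bigl\{-w_{ij}\frac{\nu_{ij}^\beta-1}{\beta}+\frac{\nu_{ij}^{1+\beta}}{1+\beta}\Bigr\}\tag{3}
$$

over a parametric family of matrices $\nu$.

Below, $C$ and $c$ are positive absolute constants that may change from line to line. Notation such as $\mu(J)$ or $d(S)$ means the sum of the entries over an index set. Running times count arithmetic operations, evaluations of elementary functions, and singular value decompositions.

## 3 CALIBRATED $\beta$-GRAPH EMBEDDING

Section 3.1 reduces all sources of noise to one deterministic condition, and Section 3.2 explains the difficulties in using it. Sections 3.3 and 3.4 define and analyze the method. Section 3.5 refines its output, Section 3.6 discusses $\beta$, and Section 3.7 produces $K$-dimensional vectors.

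### 3.1 Grothendieck Norm for Noisy Link Weights

Let $\gamma_2(X)$ be the minimum of $\max_i\|p_i\|\max_j\|q_j\|$ over all factorizations $X_{ij}=\langle p_i,q_j\rangle$. Its dual norm is

$$
\|A\|_G:=\max_{\gamma_2(X)\le1}\sum_{i,j}A_{ij}X_{ij}.
$$

We use the following standard facts (Alon and Naor, 2006; Lee et al., 2008).

- **(N1)** We have $|X_{ij}|\le\gamma_2(X)$, and $\gamma_2$ is submultiplicative under entrywise products. For a positive semidefinite matrix, it is the largest diagonal entry. For a block-diagonal matrix, it is the maximum over the blocks.
- **(N2)** We have $\|A\|_G\le\|A\|_1$. By Grothendieck's inequality, $\|A\|_G\le2\max_{s,t}s^\top At$, where $s,t$ range over sign vectors.
- **(N3)** By semidefinite duality, $\|A\|_G\le\tau$ if and only if some probability vector $\pi$ on the disjoint union of rows and columns satisfies $p^\top Aq\le\tau(\sum_i\pi_ip_i^2+\sum_j\pi_jq_j^2)$ for all real vectors $p,q$.

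Guédon and Vershynin (2016) used this norm to analyze sparse networks. In our setting, Lemma A.1 of the Supplement gives $\|W-\mu\|_G\le C\delta_*M$ with probability at least $1-1/n$.

In the rest of Section 3, we divide each of $W$ and $\mu$ by its total. This preserves the model (1), and it at most doubles the relative error because $|\|W\|_1-M|\le\|W-\mu\|_G$. Thus, whenever $C\delta_*\le\delta\le1/2$, the following holds with probability at least $1-1/n$:

$$
\|W\|_1=\|\mu\|_1=1,\qquad \|W-\mu\|_G\le\delta,\qquad 1/n\le\delta\le1/2.\tag{4}
$$

The algorithms receive $\delta$ and the dimension, and their analysis uses nothing about the noise beyond (4). Multiplying an estimate by the observed total restores the original scale, at an additional relative cost of $O(\delta)$.

### 3.2 Two Obstacles to Using the Grothendieck Norm

1. Condition (4) controls only test matrices with bounded $\gamma_2$ norm. The likelihood tests the data against $\log\mu$, which is unbounded.
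2. The power $k_{ij}^\beta$ is a Gaussian kernel and has $\gamma_2$ norm one, but isolating it requires the factors $a_i$. The degrees do not determine them. For example, in a regular graph made of separate communities, $a_i$ is proportional to the inverse square root of the size of the community of $i$.

### 3.3 Proposed Calibrated $\beta$-Graph Embedding

Let $\omega_{ij}>0$ be reference weights. Multiply the $(i,j)$ term of (3) by $\omega_{ij}^{-\beta}$ and substitute $X_{ij}=(\nu_{ij}/\omega_{ij})^\beta$. Up to an additive constant, the term becomes $-\beta^{-1}\phi(X_{ij};w_{ij},\omega_{ij})$, where

$$
\phi(x;w,\omega):=wx-\frac{\beta}{1+\beta}\,\omega x^{1+1/\beta}\qquad(x\ge0).
$$

This function is concave. With $x^\circ:=(w/\omega)^\beta$, it satisfies

$$
\max_{x}\phi(x;w,\omega)=\phi(x^\circ;w,\omega)=\frac{wx^\circ}{1+\beta},\qquad \phi(x;w,\omega)\ge\frac{wx}{1+\beta}\quad(0\le x\le x^\circ).\tag{5}
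$$

Put $d_i:=\sum_jw_{ij}+\delta/n$, and let $C_1$ be the absolute constant from the proof of Lemma A.3. The method has two steps.

**Calibration.** Start from $t=0\in\mathbb Z^n$ and repeat the following.

1. With $S_i(X):=\sum_j\phi(X_{ij};w_{ij},d_id_je^{t_i/\beta})$, solve
$$
\text{maximize }\sum_i\min\{S_i(X),4d_i\}\quad\text{subject to }X_{ij}\ge0,\ \ \gamma_2(X)\le e^9.\tag{6}
$$
2. At the solution, put $v_i:=\min\{S_i(X)/d_i,4\}$, $I_+:=\{i:v_i>3\}$ and $I_-:=\{i:v_i<1/4\}$.
3. Stop if $d(I_+\cup I_-)\le3C_1\delta$. Otherwise add one to $t_i$ on $I_+$ and subtract one on $I_-$.

**Embedding.** Put $b_i:=d_ie^{t_i/(2\beta)}$, and let $\hat X$ solve

$$
\text{maximize }\sum_{i,j}\phi(X_{ij};w_{ij},b_ib_j)\quad\text{subject to }X\succeq0,\ \ 0\le X_{ij}\le e^9.\tag{7}
$$

The estimate is $\nu_{ij}:=b_ib_j\hat X_{ij}^{1/\beta}\,\mathbf 1\{\hat X_{ij}\ge e^{-9}\}$. The matrix $\hat X$ is a Gram matrix, so this is an embedding with a power link.

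Both programs are convex, and feasible solutions within $\delta$ of the optimal value suffice. Calibration resembles the choice of one bandwidth per point in Hinton and Roweis (2002). It corrects its own mistakes in the manner of the noisy search of Feige et al. (1994), so errors do not accumulate over the rounds.

### 3.4 Robustness against Adversarial Link Weights

**Theorem 3.1.** There is an absolute constant $C_0\ge1$ with the following property. Suppose that (1) and (4) hold with intrinsic dimension $\kappa$. Put $L:=\kappa+\log(1/\delta)$, and let $0<\beta\le1/(C_0L)$. Then calibration stops within $C\delta^{-1}\log n$ rounds, and

$$
H^2(\nu,\mu)\le C\delta/\beta .
$$

In particular, for $\kappa\le n$, the choice $\beta=1/(C_0L)$ gives $H^2(\nu,\mu)\le CL\delta$ in time polynomial in $n$.

**Proof:** Lemma A.3 bounds the number of rounds. It also gives a node set $V$ and a set of pairs $J\subset V\times V$ such that

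$$
\mu(J^c)\le C\delta,\qquad k_{ij}^\beta\ge e^{-1}\text{ on }J,\qquad e^{-7/2}\le(a_i/b_i)^\beta\le e^{7/2}\text{ on }V .
$$

Put $X^*_{ij}:=(\mu_{ij}/(b_ib_j))^\beta$ on $V\times V$ and $X^*_{ij}:=0$ elsewhere. This matrix is feasible for (7), and $X^*_{ij}\ge e^{-8}$ on $J$. Define

$$
\Delta_{ij}:=\phi(X^*_{ij};\mu_{ij},b_ib_j)-\phi(\hat X_{ij};\mu_{ij},b_ib_j).
$$

By (4), replacing $W$ with $\mu$ changes the objective of (7) by at most $e^9\delta$ at every feasible point. Hence $\sum_{i,j}\Delta_{ij}\le C\delta$.

For $(i,j)\in J$, put $\rho:=b_ib_j\hat X_{ij}^{1/\beta}/\mu_{ij}$. Then

$$
\Delta_{ij}=\beta\mu_{ij}X^*_{ij}\int_1^\rho s^{\beta-1}(s-1)\,ds\ \ge\ \tfrac12e^{-8}\beta\mu_{ij}(\sqrt\rho-1)^2 .
$$

Here we used $s^{\beta-1}(s-1)\ge1-s^{-1/2}$ for $s\ge1$, and $s^{\beta-1}\ge1$ for $s\le1$. Either $\nu_{ij}=\rho\mu_{ij}$, or $\nu_{ij}=0$ and $\rho<1/e$. In both cases, $\Delta_{ij}\ge c\beta(\sqrt{\nu_{ij}}-\sqrt{\mu_{ij}})^2$.

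For $(i,j)\notin J$, the first term of $\Delta_{ij}$ is non-negative, so $\Delta_{ij}\ge\frac12e^{-9}\beta\nu_{ij}-e^9\mu_{ij}$. On these pairs we use $(\sqrt{\nu_{ij}}-\sqrt{\mu_{ij}})^2\le\nu_{ij}+\mu_{ij}$. Summing over all pairs proves the error bound.

For the stated $\beta$, the coefficients of the nonlinear terms in (6) and (7) have polynomially bounded logarithms. The ellipsoid method therefore solves both programs in polynomial time. ∎

### 3.5 Blockwise Refinement Algorithm

Theorem 3.1 gives an $\ell_1$ error of order $\sqrt{L\delta}$. We now remove the square root. Take $\kappa=K$ and $\beta=1/(C_0L)$.

1. Let $z_i$ be the unit vector proportional to $(\sqrt{\nu_{ij}})_j$, or any unit vector if this row vanishes.
2. Among the remaining nodes, choose $i$ to maximize the total $d$-weight of the remaining nodes $j$ with $\|z_j-z_i\|\le1/2$. Remove those nodes as one *block*. Repeat until no node remains.
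3. For each ordered pair of blocks $(B,B')$, apply the low-rank algorithm of Lemma A.5 to the submatrix $W_{BB'}$, with rank $r:=(\lceil CL\rceil+1)^K$.
4. Assemble the results, symmetrize, and replace negative entries by zero. Call the result $\hat\mu$.

The heaviest-ball rule in step 2 follows Charikar et al. (2001). The local expansion in the proof below is the idea behind the fast Gauss transform (Greengard and Strain, 1991).

**Theorem 3.2.** Suppose that $\mu\in\mathcal M_K$ and (4) holds. Then $\hat\mu$ is computed deterministically in time polynomial in $n$, with an absolute exponent, and

$$
\|\hat\mu-\mu\|_1\le\delta\,\bigl(C(K+\log(1/\delta))\bigr)^{CK}.
$$

**Proof:** Let $P$ denote any quantity bounded by $(CL)^{CK}$. Lemma A.4 gives a radius $R=C\sqrt L$ and a node set $U$ with the following properties.

- **(a)** The pairs outside $U\times U$ and the pairs with $\|y_i-y_j\|>R$ have total $\mu$-mass at most $CL\delta$.
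- **(b)** For each block $B$, the vectors $y_i$ with $i\in B\cap U$ have diameter at most $2R$.
- **(c)** For each ball of radius $4R$, at most $P$ blocks contain a node of $U$ whose vector lies in that ball.

Call $(B,B')$ *near* if $\|y_i-y_j\|\le R$ for some $i\in B\cap U$ and $j\in B'\cap U$, and call it *far* otherwise. Put $Z:=W-\mu$.

By (b) and (c), each block is near at most $P$ blocks. König's edge-coloring theorem therefore splits the near pairs into at most $P$ matchings between row blocks and column blocks. The block-diagonal property in (N1) shows that the norms $\|Z_{BB'}\|_G$ in one matching sum to at most $\delta$. Hence $\sum_{\rm near}\|Z_{BB'}\|_G\le P\delta$.

Since $W$ and $\mu$ are non-negative and have equal totals, (a) gives

$$
\sum_{\rm far}\|Z_{BB'}\|_G\le W(\mathrm{far})+\mu(\mathrm{far})=2\mu(\mathrm{far})-Z(\mathrm{near})\le P\delta .
$$

We next approximate each $\mu_{BB'}$ by a matrix $Y_{BB'}$ of rank at most $r$. Set $Y:=0$ outside $U\times U$. If both blocks meet $U$, choose $i_0\in B\cap U$ and $j_0\in B'\cap U$. On $(B\cap U)\times(B'\cap U)$, the entry $\mu_{ij}$ is the product of a row factor, a column factor, and

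$$
\exp\langle y_i-y_{i_0},\,y_j-y_{j_0}\rangle .
$$

The exponent has absolute value at most $4R^2$. The Taylor polynomial of degree $\lceil CL\rceil$ therefore approximates this exponential with relative error at most $\delta$. Substituting it defines $Y_{BB'}$. Counting monomials in $y_i$ shows that its rank is at most $r$, and (a) gives $\|Y-\mu\|_1\le CL\delta$.

Lemma A.5 now bounds the $\ell_1$ distance between the assembled matrix and $Y$ by

$$
Cr^{3/2}\sum_{B,B'}\bigl(\|Z_{BB'}\|_G+\|\mu_{BB'}-Y_{BB'}\|_1\bigr)\le P\delta .
$$

Symmetrizing and removing negative entries cannot increase the distance to $\mu$. ∎

Thus, for each dimension and target accuracy, a constant average degree suffices and a constant fraction of the weight may be corrupted. The theorem also validates any other embedding $\mu'$, including one trained on the same data: the computable number $\|\mu'-\hat\mu\|_1$ is within $P\delta$ of its true error.

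### 3.6 Choosing the Parameter $\beta$

Theorem 3.1 prescribes $\beta\asymp1/(\kappa+\log(1/\delta))$. The curvature of the score is proportional to $\beta$, so the bound deteriorates in the likelihood limit $\beta\downarrow0$. On the other hand, $k_{ij}^\beta$ must stay bounded below on most correct links, whose squared lengths can be of order $L$.

The admissible range of $\beta$ cannot in general be enlarged by more than a constant factor. For $\kappa=\log n$, the bound $C\delta/\beta$ would then contradict Theorem 4.1(b).

### 3.7 Extension to $K$-Dimensional Feature Vectors

The matrices $\nu$ and $\hat\mu$ need not belong to $\mathcal M_K$. A further computation returns to the model.

**Theorem 3.3.** Fix $K$ and $\delta$. There is a randomized algorithm, running in time polynomial in $n$, with the following property. If $\mu\in\mathcal M_K$ and (4) holds, then with probability at least $1-1/n$ it returns $\hat y_i\in\mathbb R^K$ and $\hat u_i\in\mathbb R$ such that

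$$
\sum_{i,j}\bigl|\exp(\langle\hat y_i,\hat y_j\rangle+\hat u_i+\hat u_j)-\mu_{ij}\bigr|\le\delta\,\bigl(C(K+\log(1/\delta))\bigr)^{CK}.
$$

Here the exponent of the running time depends on $K$ and $\delta$. The proof is in Supplement A.6.

As in Okuno et al. (2019), one extra dimension replaces the biases by a constant shift to any desired accuracy. Append the coordinate $\lambda+\hat u_i/\lambda$, put $\gamma=\lambda^2$, and take $\lambda$ large.

## 4 LOWER BOUNDS

In this section the matrices are not normalized, and the clean weights are Poisson with means $\mu_{ij}$.

**Theorem 4.1.** Let $n\ge C$ and $1\le d\le\sqrt n$, and let $\nu$ be any non-negative estimator.

**(a)** For each $\varepsilon\in[0,1/2]$, there are $\mu\in\mathcal M_1$, with $\bar d=d$ and entries at most one, and an admissible adversary such that
$$
E\|\nu-\mu\|_1\ge c\,(\varepsilon+d^{-1/2})\,M .
$$

**(b)** For $\varepsilon=0$, there is $\mu\in\mathcal M_n$, with $\bar d\ge d$ and entries at most one, such that
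$$
E\,H^2(\nu,\mu)\ge c\,\min\{1,\ d^{-1/2}\log n\}\,M .
$$

The proof is in Supplement A.7. Part (a) matches Theorems 3.2 and 3.3 up to their logarithmic factor. Part (b) matches Theorem 3.1 with $\kappa=\log n$. Among models with entries at most one, an average degree of order $\log^2n$ is therefore necessary and sufficient to learn all conditionally positive definite similarities to a small constant error.

## 5 CONCLUSION

Robustness, freedom from distributional assumptions and polynomial running time can be achieved together for inner-product GE, with nearly optimal error and without restricting the arrangement of the feature vectors. The results concern the observed nodes and do not cover prediction for new data vectors. The constants are large, and we have not tested the algorithms numerically. It remains open whether the factor in Theorem 3.2 can be made polynomial in $K$.

---

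# Supplementary Material

## A Lemmas and Proofs

Sections A.2–A.6 use the normalization (4). There we write $D_i:=\sum_j\mu_{ij}$ and $h_i:=D_i/a_i=\sum_ja_jk_{ij}$.

### A.1 Concentration under Two Moments

**Lemma A.1.** In the setting of Section 2, $\|W-\mu\|_G\le C\delta_*M$ with probability at least $1-1/n$.

**Proof of Lemma A.1.** Put $Z:=W^\circ-EW^\circ$. By (N2),

$$
\|W-\mu\|_G\le2\varepsilon M+\mathrm{tr}(\mu)+\|Z\|_G .
$$

Let $\xi_{ij}$ be independent random signs. Grothendieck's inequality, symmetrization, and the maximal inequality for $4^n$ sub-Gaussian variables give

$$
E\|Z\|_G\le4E\max_{s,t}\sum_{i<j}\xi_{ij}Z_{ij}(s_it_j+s_jt_i)\le C\sqrt n\,E\Bigl(\sum_{i<j}Z_{ij}^2\Bigr)^{1/2}\le C\sigma\sqrt{nM}.
$$

The function $\|Z\|_G$ is 2-Lipschitz in each independent entry. By the Efron–Stein inequality, its variance is at most $4\sigma^2M$. Chebyshev's inequality and $\sqrt{nM}=M\bar d^{-1/2}$ complete the proof. ∎

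### A.2 Geometry of a Typical Link

For every configuration, most correct links are short and join places of comparable density.

**Lemma A.2.** We have $\sum_{i,j}\mu_{ij}k_{ij}^{-1/2}\le e^{C\kappa}$ and $\sum_{i,j}\mu_{ij}h_j/h_i\le e^{C\kappa}$.

**Proof of Lemma A.2.** Take a maximal set of feature vectors that are pairwise at least $\sqrt\kappa$ apart. Assign each node to a member $p$ of this set within distance $\sqrt\kappa$. Let $Q_p$ be the resulting cells, and put $\alpha_p:=\sum_{i\in Q_p}a_i$. Inside a cell we have $k_{ij}\ge e^{-2\kappa}$, so

$$
\sum_p\alpha_p^2\le e^{2\kappa},\qquad \sum_{i\in Q_p}a_i/h_i\le e^{2\kappa}.
$$

For $i\in Q_p$ and $j\in Q_q$, we have $\|p-q\|^2\le2\|y_i-y_j\|^2+8\kappa$. Hence

$$
k_{ij}\le k_{ij}^{1/2}\le\Gamma_{pq}:=e^{\kappa-\|p-q\|^2/8}.
$$

Group the points $q$ into shells of width $\sqrt\kappa$ around $p$. The definition of $\kappa$ gives

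$$
\sum_q\Gamma_{pq}\le e^\kappa\sum_{m\ge1}\bigl(3m\,e^{-(m-1)^2/8}\bigr)^\kappa\le e^{C\kappa}.
$$

The first sum in the lemma is at most $\sum_{p,q}\alpha_p\alpha_q\Gamma_{pq}\le e^{C\kappa}\sum_p\alpha_p^2$. The second equals $\sum_jD_j\sum_ik_{ij}a_i/h_i$, and each inner sum is at most $e^{2\kappa}e^{C\kappa}$. ∎

### A.3 Analysis of the Calibration

Changing the signs of rows preserves $\gamma_2$. Hence (4) implies

$$
\sum_i\Bigl|\sum_j(w_{ij}-\mu_{ij})X_{ij}\Bigr|\le\gamma_2(X)\,\delta,\qquad \sum_i|d_i-D_i|\le2\delta.\tag{8}
$$

**Lemma A.3.** Under the assumptions of Theorem 3.1, calibration stops within $C\delta^{-1}\log n$ rounds. At termination, there are a node set $V$ and a set $J\subset V\times V$ with $\mu(J^c)\le C\delta$, such that $k_{ij}^\beta\ge1/e$ on $J$ and $|\beta\log(a_i/b_i)|\le7/2$ on $V$.

**Proof of Lemma A.3.**

*Step 1: regular pairs.* Put $\ell_i:=\beta\log(a_i/d_i)$. Call $(i,j)$ *regular* if $k_{ij}^\beta\ge1/e$ and $|\ell_i-\ell_j|\le1$. Call $i$ *balanced* if $1/2\le d_i/D_i\le2$. By (8), the unbalanced nodes have weight at most $4\delta$ under both $d$ and $D$.

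By Lemma A.2, Markov's inequality and symmetry, both $\log(1/k_{ij})$ and $|\log(h_i/h_j)|$ are at most $CL$ outside a set of $\mu$-mass $3\delta$. For balanced nodes,

$$
|\ell_i-\ell_j|\le\beta\bigl(|\log(h_i/h_j)|+\log4\bigr).
$$

So for large $C_0$, the irregular pairs have mass at most $11\delta$.

Let $m_i$ be the irregular mass in row $i$. Call $i$ *good* if it is balanced and $m_i\le D_i/2$. The other nodes have $d$-weight at most $C\delta$.

*Step 2: target values.* For a given $t$, define

$$
X^\circ_{ij}:=e^{\ell_i+\ell_j-t_i}k_{ij}^\beta,\qquad s_i:=\frac1{1+\beta}\sum_{j:(i,j)\text{ regular}}\mu_{ij}X^\circ_{ij}.
$$

The entry $X^\circ_{ij}$ maximizes $\phi(\cdot\,;\mu_{ij},d_id_je^{t_i/\beta})$. Write $s_i=d_ie^{T_i-t_i}$, and note that $T_i$ does not depend on $t$.

For good $i$, the regular mass in row $i$ lies in $[d_i/4,2d_i]$. It follows that

$$
|T_i-2\ell_i|\le5.\tag{9}
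$$

We also have $a_i\le1$, $h_i\le n$ and $d_i\ge n^{-2}$. Thus $1/(2n)\le a_i/d_i\le n^2$ and $|T_i|\le C\log n$ for good $i$.

*Step 3: accuracy of one round.* Put $v_i^*:=\min\{e^{T_i-t_i},4\}$. We claim that, for every $t$,

$$
\sum_id_i|v_i-v_i^*|\le C\delta.\tag{10}
$$

Let $S_i^\mu$ denote $S_i$ with $\mu$ in place of $W$. By (5), every feasible $X$ satisfies $S_i^\mu(X)\le s_i+e^9m_i$. Together with (8), this gives $\sum_id_i(v_i-v_i^*)_+\le C\delta$.

For the opposite direction, define $X'$ on the good rows by

$$
X'_{ij}:=\min\{1,4e^{t_i-T_i}\}\,X^\circ_{ij}\,\mathbf 1\bigl\{|\lfloor\ell_i\rfloor-\lfloor\ell_j\rfloor|\le1\bigr\},
$$

and let the other rows vanish. This matrix is the entrywise product of three factors:

- a factor depending only on the row, which is at most $4e^5$ by (9);
- the kernel $k_{ij}^\beta$;
- the matrix $\sum_{s=-1}^1e^{s}e^{-\{\ell_i\}}e^{\{\ell_j\}}\mathbf 1\{\lfloor\ell_j\rfloor=\lfloor\ell_i\rfloor+s\}$, where $\{\ell\}:=\ell-\lfloor\ell\rfloor$.

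Each indicator in the last factor is an inner product of coordinate vectors. That factor therefore has $\gamma_2$ norm at most $1+e+e^2<12$. Hence $\gamma_2(X')\le48e^5<e^9$, and $X'$ is feasible for (6).

We have $0\le X'\le X^\circ$ entrywise, and the indicator in $X'$ equals one on regular pairs. So (5) gives $S_i^\mu(X')\ge d_iv_i^*$ for good $i$. Optimality and (8) yield $\sum_id_i(v_i-v_i^*)\ge-C\delta$. This proves (10).

*Step 4: termination.* Call a node *reliable* in a given round if it is good and $|v_i-v_i^*|\le1/10$. By (10), the other nodes have $d$-weight at most $C_1\delta$, for an absolute constant $C_1$.

A reliable node in $I_+$ has $v_i^*>2.9$, so $T_i-t_i>1$. A reliable node in $I_-$ has $v_i^*<0.35$, so $T_i-t_i<-1$. Its update therefore reduces $|t_i-T_i|$ by exactly one. Any other update increases this distance by at most one.

Consequently, each round that does not stop reduces

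$$
\Psi:=\sum_{i\text{ good}}d_i|t_i-T_i|
$$

by at least $d(I_+\cup I_-)-2C_1\delta>C_1\delta$. Initially $\Psi\le C\log n$, which bounds the number of rounds.

At termination, let $V$ consist of the reliable nodes outside $I_+\cup I_-$. Then $d(V^c)\le4C_1\delta$, and so $D(V^c)\le C\delta$. On $V$ we have $0.15\le v_i^*\le3.1$, and hence $|t_i-T_i|\le2$. By (9),

$$
|\beta\log(a_i/b_i)|=|\ell_i-t_i/2|\le7/2 .
$$

Take $J$ to be the set of regular pairs in $V\times V$. ∎

### A.4 Analysis of the Blocks

**Lemma A.4.** Under the assumptions of Theorem 3.2, there are $R=C\sqrt L$ and a node set $U$ satisfying (a), (b) and (c) of Section 3.5.

**Proof of Lemma A.4.** By Lemma A.2, we can choose $R=C\sqrt L\ge1$ so that the pairs at distance greater than $R$ have mass at most $\delta$.

Put $q_{ij}:=\mu_{ij}/D_i$ and $z_i^*:=(\sqrt{q_{ij}})_j$. The inequality $\bigl\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\bigr\|\le\frac{2\|p-p'\|}{\|p'\|}$ and Theorem 3.1 give

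$$
\sum_iD_i\|z_i-z_i^*\|^2\le4H^2(\nu,\mu)\le CL\delta .
$$

Call $i$ *sound* if $\|z_i-z_i^*\|\le1/20$ and $\sum_{j:\|y_j-y_i\|>R}q_{ij}\le1/400$. The other nodes have weight at most $CL\delta$ under $D$, and by (8) also under $d$. We need two facts about sound nodes $i$ and $i'$.

First, suppose that $\|y_i-y_{i'}\|>2R$. Every $y_j$ is farther than $R$ from one of these two vectors, so Cauchy–Schwarz gives $\langle z_i^*,z_{i'}^*\rangle\le1/10$. Thus $\|z_i-z_{i'}\|\ge\sqrt{1.8}-0.1>1$, and the two nodes lie in different blocks.

Second, suppose that $\|y_i-y_{i'}\|\le1/(100(R+1))$. The set $\{j:\|y_j-y_i\|\le R+1\}$ has mass at least $399/400$ under both $q_i$ and $q_{i'}$. The ratio $q_{i'j}/q_{ij}$ is a constant times $\exp\langle y_{i'}-y_i,y_j-y_i\rangle$, and on this set the exponent lies in $[-0.01,0.01]$. Therefore

$$
\langle z_i^*,z_{i'}^*\rangle\ge e^{-0.01}\cdot\tfrac{399}{400}>0.98,
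$$

which implies $\|z_i-z_{i'}\|\le1/2$.

Partition $\mathbb R^K$ into cubes of diameter $1/(100(R+1))$. Let $N\le P$ bound the number of cubes that meet a ball of radius $4R$. For a cube $Q$, let $Q^+$ be the union of the at most $N$ cubes within distance $2R$ of it. Call a block *sound* if sound nodes carry at least half of its $d$-weight. The other blocks have total weight at most $CL\delta$.

Fix $Q$, and list the sound blocks that contain a sound node of $Q$ in their order of creation. By the second fact and the greedy rule, each is at least as heavy as the sound nodes then remaining in any single cube. It is therefore at least $1/N$ times as heavy as the sound nodes remaining in $Q^+$. By the first fact, all its sound nodes lie in $Q^+$. Removing it thus multiplies the remaining sound weight of $Q^+$ by at most $1-1/(2N)$.

Put $m:=\lceil2N\log(N/\delta)\rceil$. After the first $m$ blocks of the list, the sound nodes remaining in $Q$ have weight at most $(\delta/N)\,d(Q^+)$. Summed over all cubes, this is at most $2\delta$.

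Let $U$ consist of the sound nodes that belong to one of the first $m$ blocks listed for their own cube. Then $d(U^c)\le CL\delta$, and (8) gives (a). The first fact gives (b). Property (c) holds with the bound $Nm\le P$. ∎

### A.5 Low-Rank Denoising

The weights in (N3) are those of the Grothendieck–Pietsch factorization, which Le et al. (2017) applied to sparse graphs. Here they depend on an unknown matrix, so we search for them by exponential weighting.

**Lemma A.5.** Given a matrix $A$ and $r\ge1$, one can compute in polynomial time a matrix $\hat A$ such that every $Y$ of rank at most $r$ satisfies

$$
\|\hat A-Y\|_1\le Cr^{3/2}\|A-Y\|_G .
$$

**Proof of Lemma A.5.** For a probability vector $\pi$ on the rows and columns, write $Z_\pi:=(Z_{ij}/\sqrt{\pi_i\pi_j})$. Suppose that $Z$ has rank at most $2r$, and take $\pi$ from (N3). Rows and columns of zero weight vanish and can be omitted. Then $\|Z_\pi\|_{\rm op}\le2\|Z\|_G$, and Cauchy–Schwarz gives

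$$
\|Z\|_1\le\tfrac12\|Z_\pi\|_F\le\sqrt{2r}\,\|Z\|_G .
$$

Put $\tau:=\|A-Y\|_G$. It now suffices to find $\hat A$ of rank at most $r$ with $\|A-\hat A\|_G\le Cr\tau$. If $A$ has rank at most $r$, take $\hat A=A$.

Otherwise, for positive $\pi$, let $\lambda(\pi)$ be the $(r+1)$-th singular value of $A_\pi$. Let $p_l,q_l$ ($l\le r+1$) be the leading left and right singular vectors. Define

$$
g_i(\pi):=\sum_lp_l(i)^2/\pi_i\ \text{ for rows},\qquad g_j(\pi):=\sum_lq_l(j)^2/\pi_j\ \text{ for columns}.
$$

Then $\langle\pi,g(\pi)\rangle=2(r+1)$.

Let $\pi^*$ be the weights from (N3) for $A-Y$. Some unit vector $q=\sum_l\theta_lq_l$ lies in the kernel of $Y_\pi$. With $p=\sum_l\theta_lp_l$, (N3) and Cauchy–Schwarz give

$$
\lambda(\pi)\le p^\top A_\pi q=p^\top(A-Y)_\pi q\le\tau\langle\pi^*,g(\pi)\rangle.\tag{11}
$$

Let $N$ be the total number of rows and columns. Run exponential weighting on these $N$ indices for $T=N^3$ rounds. In round $s$, let $\pi^s$ be the average of the current distribution $\xi^s$ and the uniform distribution. Use $g(\pi^s)\in[0,2N]^N$ as the vector of gains.

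For gains in $[0,1]$, the average regret is at most $\sqrt{\log N/(2T)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). After rescaling, this gives

$$
\frac1T\sum_s\langle\pi^*,g(\pi^s)\rangle\le\frac1T\sum_s\langle\xi^s,g(\pi^s)\rangle+1\le4r+5 .
$$

Choose the iterate $\pi$ with the smallest $\lambda(\pi)$. By (11), $\lambda(\pi)\le(4r+5)\tau$. Define $\hat A$ by letting $\hat A_\pi$ be the rank-$r$ singular value truncation of $A_\pi$. Then (N3) gives $\|A-\hat A\|_G\le\lambda(\pi)/2$. The algorithm does not use $Y$. ∎

### A.6 Proof of Theorem 3.3

We first solve a local problem. Call a matrix *$\lambda$-local* if it has the form $a_ia_jk_{ij}$, with $a_i\ge0$ and all vectors in one cube of side $\lambda$ in $\mathbb R^K$.

**Lemma A.6.** Fix $K$, $\lambda$ and $\delta$. Let $A$ be symmetric and non-negative, and let $\eta$ be its $\ell_1$ distance to the set of $\lambda$-local matrices. In randomized polynomial time, with exponentially small failure probability, one can find a $\lambda$-local matrix within $5\eta+\delta\|A\|_1$ of $A$.

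**Proof of Lemma A.6.** Assume $\|A\|_1=1$. Let $\rho_i$ be the row sums, and discard zero rows. Take any local matrix with error $\eta'$ and row sums $D_i'$.

If $\eta'\ge1/4$, replace it by zero, which has error at most $4\eta'$. Otherwise $\sum_ja_j\ge1/2$, so $D_i'\ge a_ie^{-K\lambda^2/2}/2$. Setting $a_i=0$ whenever $D_i'>2\rho_i$ changes the matrix by at most $4\eta'$. In either case we obtain a matrix with error at most $5\eta'$ and with $a_i=\rho_ig_i$, where $0\le g_i\le4e^{K\lambda^2/2}$.

Thus it suffices to search over matrices $\rho_i\rho_jF(\theta_i,\theta_j)$. Here the labels $\theta=(g,y)$ lie in a fixed compact set, and $F(\theta,\theta'):=gg'e^{-\|y-y'\|^2/2}$. By uniform continuity, restricting the labels to a fixed finite set costs at most $\delta/2$. The loss is then

$$
1+\sum_{i,j}\rho_i\rho_j\psi_{ij}(\theta_i,\theta_j),\qquad \psi_{ij}:=\Bigl|\frac{A_{ij}}{\rho_i\rho_j}-F\Bigr|-\frac{A_{ij}}{\rho_i\rho_j},
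$$

and $|\psi_{ij}|\le\max F$ is bounded by a constant.

Fix a small $\zeta>0$. Enumerate the labels of the at most $1/\zeta$ nodes with $\rho_i\ge\zeta$, and substitute them into $\psi$. Then replace each node by $\lfloor\rho_in/\zeta\rfloor$ copies of equal weight. Let $N$ be the number of copies.

We use the cut decomposition of Frieze and Kannan (1999). Given an $N\times N$ matrix with bounded entries, it finds in randomized polynomial time a linear combination of boundedly many indicators of rectangles. The residual has sum at most $\zeta N^2$ in absolute value on every rectangle.

Apply this to the cost matrix of each pair of labels, and take the common refinement of all row and column sets. The approximate cost depends only on how many copies in each class receive each label. It can therefore be minimized by enumeration in polynomial time.

Give each remaining node the label of a random copy, or any label if it has no copy. Rounding the weights changes the cost by $O(\zeta)$. So do the diagonal terms, since $\sum_{\rho_i<\zeta}\rho_i^2\le\zeta$. The expected loss is thus within $O(\zeta)$ of the minimum, with a constant depending only on $K,\lambda,\delta$. The method of conditional expectations attains this loss. Choose $\zeta$ so that the excess is at most $\delta/2$. Repeating the procedure and keeping the best result reduces the failure probability. ∎

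**Proof of Theorem 3.3.** Compute the blocks and $\hat\mu$ as in Theorem 3.2. Put $\lambda:=9R\sqrt K/\delta$ and $s:=\lceil P(CK/\delta)^K\rceil$. For every union $S$ of at most $s$ blocks, apply Lemma A.6 to $\hat\mu_{SS}$, and call the result $\mu^S$. Define

$$
\mathrm{cost}(S):=\|\hat\mu_{SS}-\mu^S\|_1+\|\hat\mu_{SS^c}\|_1 .
$$

There are at most $n^s$ such sets.

We show that some of them cover the nodes at total cost $P\delta$, using a shifted grid as in Hochbaum and Maass (1985). For each block that meets $U$, choose the vector of one of its nodes in $U$ as an anchor. The anchors of a near pair are within $5R$. A randomly shifted grid of side $5R\sqrt K/\delta$ separates them with probability at most $\delta$.

Group the blocks by the grid cell of their anchor, and let each block that misses $U$ form its own group. By (a), for some shift the $\mu$-mass between groups is at most $CL\delta$. By (c), each group has at most $s$ blocks. By (b), the restriction of $\mu$ to a group becomes $\lambda$-local when we set $a_i=0$ outside $U$. Theorem 3.2, property (a) and Lemma A.6 now bound the total cost of the groups by $P\delta$.

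For sets of at most $s$ elements, greedy weighted set cover is within a factor $1+\log s$ of optimal (Chvátal, 1979). Apply it with the blocks as elements. Since $1+\log s\le P$, it finds a cover $S_1,S_2,\dots$ of total cost at most $P\delta$.

Assign each node to the first set $S_t$ that contains it, and give it the parameters $(a_i,y_i)$ from $\mu^{S_t}$. Translate the different pieces far apart, keeping the factors $a_i$ fixed, and replace zero factors by small positive ones. The result $\mu'\in\mathcal M_K$ can be made to lie within $\delta$ of the block-diagonal matrix of the pieces.

If $i$ is assigned to $S_t$ and $j$ to a later set, then $j\notin S_t$. Consequently,

$$
\|\mu'-\hat\mu\|_1\le2\sum_t\mathrm{cost}(S_t)+\delta\le P\delta .
$$

Theorem 3.2 completes the proof. ∎

### A.7 Proof of Theorem 4.1

**Part (a).** Pair the nodes and put all $y_i=0$. Given signs $s_l$ and $0\le\eta\le1/2$, give the two nodes of pair $l$ the factors $\sqrt{d/n}\,(1\pm\eta s_l)$. An unpaired node receives $\sqrt{d/n}$. Then $M=nd$, and the row sums of pair $l$ are $d(1\pm\eta s_l)$.

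Changing one sign changes the law of the data by at most $Cd\eta^2$ in Kullback–Leibler divergence. The $\ell_1$ error is at least the total error of the row sums. With $\eta=c/\sqrt d$, Assouad's lemma (Tsybakov, 2009, Chapter 2) therefore gives the lower bound $cM/\sqrt d$.

Next take $\eta=\varepsilon/10$, and let $\mu^\pm$ correspond to $s\equiv\pm1$. Then $2\eta M\le\|\mu^+-\mu^-\|_1\le4\eta M$. The adversary thins each weight to a Poisson variable with mean $\min\{\mu^+_{ij},\mu^-_{ij}\}$, and does nothing if this would exceed its budget.

The expected deleted weight is at most $\varepsilon M/5$. Each of the two laws is therefore within total variation $1/5$ of a common law. Le Cam's two-point bound gives the lower bound $c\varepsilon M$. The larger of the two bounds proves (a).

**Part (b).** For a small absolute constant $c_0$, put

$$
\tau:=\frac{c_0}{\max\{\sqrt d,\log n\}},\qquad m:=\Bigl\lfloor\frac{\log n}{2\tau}\Bigr\rfloor,\qquad v:=m\tau^2 .
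$$

Then $v\le c_0/2$, $v\asymp\min\{1,d^{-1/2}\log n\}$ and $m=o(n)$. Draw the $y_i$ independently and uniformly from $\{\pm\sqrt\tau\}^m$, and put $\mu_{ij}:=(d/n)e^{\langle y_i,y_j\rangle}$.

All entries are at most $d/\sqrt n\le1$. Since $\sum_{i,j}\langle y_i,y_j\rangle\ge0$, Jensen's inequality gives $M\ge nd$. Also, $EM\le n+nde^{v/2}\le3nd$.

Fix $i$, and take two cube points $y,y'$ at Hamming distance at least $m/4$. For $j\ne i$, the Rademacher sum $\langle y-y',y_j\rangle$ has variance at least $v$. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $3/16-2v\ge1/8$,

$$
|\langle y-y',y_j\rangle|\ge\sqrt v/2,\qquad|\langle y,y_j\rangle|\le1,\qquad|\langle y',y_j\rangle|\le1 .
$$

Apply Hoeffding's inequality and a union bound over at most $4^m$ pairs. With probability at least $1/2$ over $(y_j)_{j\ne i}$, every such pair has at least $n/20$ indices $j$ with these properties. On this event, the two candidate rows for node $i$, with the diagonal omitted, have squared Hellinger distance at least $cdv$.

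Condition on $(y_j)_{j\ne i}$. Comparing each weight with a Poisson variable of mean $d/n$ bounds the mutual information between $y_i$ and $W$ by

$$
\frac dn\sum_{j\ne i}E\bigl(e^{\langle y_i,y_j\rangle}-1\bigr)^2\le d(e^{2v}-1)\le Cc_0^2m .
$$

A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. By Fano's inequality for approximate recovery (Duchi and Wainwright, 2013), every guess of $y_i$ errs in at least $m/4$ coordinates with probability at least

$$
1-\frac{Cc_0^2m+\log2}{m/8}\ge\frac12 .
$$

Apply this to the cube point whose row is closest to row $i$ of $\nu$. By the triangle inequality, row $i$ of $\nu$ has expected squared Hellinger error at least $cdv$. Summing over $i$ gives $E\,H^2(\nu,\mu)\ge cv\,EM$ under the prior. Some configuration therefore satisfies the asserted bound. ∎
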